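\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vls}{V_{\mathrm{LS}}}
\newcommand{\Vc}{V_{\mathrm{col}}}
\newcommand{\Vrc}{V_{\mathrm{rc}}}
\newcommand{\Vf}{V_{\mathrm{full}}}
\title{Efficiency Bounds for Row and Column Estimators of a Two-Dimensional Chirp with the Product Term in Coloured Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A two-dimensional (2D) chirp can be estimated cheaply by reducing each row and column of the data to a few numbers and then combining them. We study how accurate any such method can be, at almost every parameter, for an $N\times N$ image in Gaussian linear process noise with a known positive spectral density $f$. If only columns are used, each reduced to $o(N)$ bits, the asymptotic covariance is at least that of the least squares estimators (LSEs) with the noise variance replaced by the harmonic mean of the column spectrum. If rows are also used, the variance is replaced by the least value of the mean of $w^2f$ over additive weights $w$ of mean one. This second bound assumes that rows and columns are read with independent Gaussian perturbations of variance $\eta^2$, which may tend to zero, and are reduced to $o(\eta^2N)$ bits each. For $\eta\to0$, both bounds are attained with slightly more than $\log N$ bits. They can exceed the Cram\'er--Rao lower bound (CRLB) by an arbitrarily large factor. The cause is the product term: if its coefficient is known, equally short column summaries attain the CRLB. We also show that unperturbed rows and columns together attain the CRLB with $N^{0.98}$ bits each, so the perturbation cannot simply be omitted.
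\end{abstract}

\noindent{\bf Keywords:} 2D chirp model, asymptotic efficiency, communication constraints, Cram\'er--Rao bound, stationary linear process.

\section{Introduction}
We consider the 2D chirp model on the square $Q_N=\{1,\ldots,N\}^2$:
\begin{equation}\label{model}
\begin{split}
y(m,n)&=\rho\cos\phi(m,n)+X(m,n),\qquad (m,n)\in Q_N,\\
\phi(m,n)&=\psi+\alpha m+\beta m^2+\gamma n+\delta n^2+\mu mn .
\end{split}
\end{equation}
The amplitude is written in polar form $(\rho,\psi)$, and $X$ is stationary noise with spectral density $f$. The target is $\bm\xi=(\alpha,\beta,\gamma,\delta,\mu)^\top$, which consists of two frequencies, two chirp rates and the coefficient $\mu$ of the product term. The model describes interferometric fringes, radar returns and textures; see \cite{FF,SGKM}.

Lahiri and Kundu \cite{LK} derived the limit law of the LSEs, whose computation needs a five-dimensional search. Do, Lee and Lozano \cite{DLL} gave a linear-time method that attains the CRLB in white noise at high signal-to-noise ratio. Another way to save computation starts from the fact that each column (fixed $n$) and each row (fixed $m$) is a 1D chirp. Grover, Kundu and Mitra \cite{GKM} used this to match the LSEs when $\mu=0$. Shukla, Grover, Kundu and Mitra \cite{SGKM} extended the method to unknown $\mu$ by fitting the $2N$ rows and columns separately and combining the fits linearly. In units of $\mathrm{Var}(X)/\rho^2$, they report the asymptotic variances
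\[
(996,\,360,\,996,\,360,\,2448),\qquad\text{against}\qquad(456,\,360,\,456,\,360,\,288)
\]
for the LSEs. In coloured noise the LSEs are themselves inefficient.

We ask how far this method can be improved if both the summaries of the rows and columns and the rule that combines them may be chosen freely. All our results concern Gaussian noise with known $f>0$, and hold at almost every parameter. The contributions are as follows.
\begin{itemize}
\item We find the exact efficiency bound for column summaries of $o(N)$ bits. We also find it for rows and columns together, when they are read with small independent perturbations of variance $\eta^2\to0$ and reduced to $o(\eta^2N)$ bits. Any budget growing faster than $\log N$ attains these bounds (Theorems \ref{lower} and \ref{upper}).
\item The second bound equals the CRLB exactly when $1/f(\lambda_1,\lambda_2)$ is a function of $\lambda_1$ plus a function of $\lambda_2$. In general the ratio of the two is unbounded (Proposition \ref{equal} and Section \ref{examples}).
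\item The loss disappears if $\mu$ is known. It also disappears if unperturbed rows and columns may both use $N^{0.98}$ bits (Theorem \ref{escape}).
\end{itemize}

The reason for the loss is simple. To exploit the correlation of the noise between columns, column $n$ must be matched against the chirp of column $n+k$, whose frequency is larger by $k\mu$. But column $n$ reveals only its own frequency $\alpha+n\mu$, which says nothing about $\mu$, and a short summary cannot serve all values of $\mu$ at once.

The full-data bound below is a case of Grenander's regression theory \cite{Gre}, because a typical chirp has a flat spectrum. Bounds for estimation from short messages, such as \cite{BGMNW,BHO,SSG}, give rates of convergence for machines holding independent samples. Here the rate is unaffected, the pieces of data overlap and are dependent, and the question is the exact constant. We know of no earlier lower bound specific to row and column methods. Our proof borrows the hidden index argument of Shamir \cite{Sha}, the averaging of $\chi^2$ distances of Acharya, Canonne and Tyagi \cite{ACT}, and the use of hypercontractivity for short messages from \cite{GKKRW}. Stating efficiency bounds almost everywhere, to allow for superefficiency, goes back to Le Cam and Bahadur \cite{Bah}.

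Section \ref{method} defines the class of estimators and constructs the ones that attain the bounds. Section \ref{results} states the results, Section \ref{examples} evaluates the bounds for some noise models, and Section \ref{concl} concludes. The proofs are in the appendices.

\section{Estimation Methodology}\label{method}
We write $x=(m,n)$ for a site and $j=(h,k)\in\Z^2$ for a lag. The parameter $\theta=(\rho,\psi,\bm\xi)$ lies in
\[
\Theta=(0,\infty)\times(0,2\pi)\times(0,2\pi)\times(0,\pi/2)\times(0,2\pi)\times(0,\pi/2)\times(0,2\pi).
\]
The signal $s_\theta=\rho\cos\phi$ is defined on all of $\Z^2$. Let $\bm H$ be the Gram matrix of $(1,u,u^2,v,v^2,uv)$ in $L^2[0,1]^2$.

\subsection{Row and column schemes}
Fix integers $b_N\ge1$ and numbers $\eta_N\ge0$. Put
\[
y^c=y+\eta_NG^c,\qquad y^r=y+\eta_NG^r,
\]
where $G^c$ and $G^r$ are standard Gaussian white noises, independent of each other and of $X$. The choice $\eta_N=0$ gives the exact data.

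A \emph{row--column scheme} maps each column of $y^c$ and each row of $y^r$ to a message of $b_N$ bits, and computes $\widehat{\bm\xi}$ from the $2N$ messages. All maps are arbitrary measurable functions, which may depend on $N$, on $f$ and on the index of the row or column. A \emph{column scheme} uses only the column messages.

Rounding the 1D fits of \cite{SGKM} to precision $N^{-5}$ changes their estimator of $\bm\xi$ by $O(N^{-5})$. That estimator is therefore, in effect, a row--column scheme with $b_N=O(\log N)$, and its $\widehat\beta$ uses only the columns. A perturbation changes the linear terms of its expansions in \cite[Appendix B]{SGKM} by only $O_p(\eta_N)$.

\subsection{A weighted scheme}\label{scheme}
A \emph{weight} is a trigonometric polynomial $w(\lambda)=\sum_jw_je^{ij\cdot\lambda}$ with real $w_j=w_{-j}$ and $w_0=1$. Its \emph{lags} are the $j$ with $w_j\neq0$. Use the scaled parameter $\vartheta=(\rho,\psi,N\alpha,N^2\beta,N\gamma,N^2\delta,N^2\mu)$. We aim to solve $\Psi(\vartheta)=0$, where
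\begin{equation}\label{Psi}
\Psi(\vartheta)=\frac1{N^2}\sum_jw_j\sum_{x\in Q_N}\nabla s_\vartheta(x+j)\,\{y_j(x)-s_\vartheta(x)\}
\end{equation}
and $y_j$ is the copy of the data used for lag $j$. Observe that
\begin{equation}\label{shift}
\phi(x+j)=\phi(x)+2\beta hm+2\delta kn+\mu(km+hn)+\phi(j)-\psi .
\end{equation}
A column can estimate $\beta$ and a row can estimate $\delta$, so the difficulty is the term in $\mu$. A \emph{splitting} of the lag $j$, of length $r$, is an identity
\begin{equation}\label{split}
e^{i\mu(km+hn)}=\sum_{l=1}^rA_l(n,\mu)U_l(m,n)+\sum_{l=1}^rB_l(m,\mu)W_l(m,n),\qquad(m,n)\in Q_N,
\end{equation}
in which $U_l$ and $W_l$ involve no unknown parameter, and $r$ and all four factors are $O(N^2)$ uniformly.

A lag $(h,0)$ has a splitting of length one that uses only the first sum, with $U_1=1$. A lag $(0,k)$ has one that uses only the second. We take $y_j=y^c$ if only the first sum is used, and $y_j=y^r$ if only the second is. Splittings that use both sums are allowed only when $\eta_N=0$, and then $y_j=y$.

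Given a weight and a splitting of each of its lags, the scheme has three steps. Here $R$ is a large constant. Every transmitted real number is clipped to $[-N^R,N^R]$ and rounded to a multiple of $N^{-R}$ before further use.
\begin{enumerate}
\item[Step-1.] Column $n$ finds a maximiser $(\widehat\omega_n,\widehat\beta_n)\in[0,2\pi)\times[0,\pi/2]$ of the modulus of
\[
F_n(u,v)=\frac2N\sum_{m=1}^Ny^c(m,n)e^{-i(um+vm^2)}.
\]
It sends the maximiser, the value of $F_n$ there, and $y^c(1,n)$.
\item[Step-2.] For each lag of $w$, each $l\le r$ and each $0\le d\le2R+2$, column $n$ sends
\begin{equation}\label{moments}
\sum_{m=1}^NU_l(m,n)\,(m/N)^d\,y^c(m,n)\,e^{i\{(\widehat\omega_n+2h\widehat\beta_n)m+\widehat\beta_nm^2\}} .
\end{equation}
If some splitting uses the second sum, the rows of $y^r$ perform Steps 1 and 2 symmetrically, with $W_l$ and $k$ in place of $U_l$ and $h$.
\item[Step-3.] Form a pilot estimate $\widetilde\vartheta$ from Step 1 and an approximation $\widetilde\Psi$ of $\Psi$ from Step 2, as specified in Appendix B. Starting at $\widetilde\vartheta$, repeat $\lceil\log N\rceil$ times the update
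\[
\vartheta\leftarrow\vartheta+\bm J(\widetilde\rho)^{-1}\widetilde\Psi(\vartheta),\qquad\bm J(\rho)=\tfrac12\,\mathrm{diag}(1,\rho^2\bm H).
\]
\end{enumerate}
For a fixed weight, each message has $O(r\log N)$ bits. As in \cite{SGKM}, the only global searches are two-dimensional ones on single rows and columns.

\section{Theoretical Results}\label{results}
\begin{assump}\label{noise}
$X(x)=\sum_{j\in\Z^2}a(j)\epsilon(x-j)$, where the $\epsilon(x)$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $\sum_j|a(j)|<\infty$. The spectral density $f(\lambda)=\sigma^2|\sum_ja(j)e^{ij\cdot\lambda}|^2$ is known and positive everywhere.
\end{assump}
Let $\av{\cdot}$ denote the average over $\lambda\in[0,2\pi)^2$. For a symmetric set of lags $\mathcal L\ni0$, define
\[
V(\mathcal L)=\inf\{\av{w^2f}:\ w\text{ is a weight with lags in }\mathcal L\}.
\]
Let $f_1(\lambda_1)$ be the average of $f$ over $\lambda_2$, that is, the spectral density of a column. We need four constants:
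\begin{align*}
\Vls&=V(\{0\})=\av f=\mathrm{Var}\,X(0), & \Vc&=V(\Z\times\{0\})=\av{1/f_1}^{-1},\\
\Vrc&=V(\{(h,k):hk=0\}), & \Vf&=V(\Z^2)=\av{1/f}^{-1}.
\end{align*}
The two harmonic means follow from the Cauchy--Schwarz inequality. Clearly $\Vls\ge\Vc\ge\Vrc\ge\Vf$.

Put $\bm D^{-1}=\mathrm{diag}(N^2,N^3,N^2,N^3,N^3)$, and let $\bm\Sigma_0$ be the lower right $5\times5$ block of $2\bm H^{-1}$:
\[
\bm\Sigma_0=\begin{bmatrix}
456&-360&72&0&-144\\ -360&360&0&0&0\\ 72&0&456&-360&-144\\ 0&0&-360&360&0\\ -144&0&-144&0&288
\end{bmatrix}.
\]
In this notation the covariance of the LSEs is $\Vls\rho^{-2}\bm\Sigma_0$. Below, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{lower}
Let Assumption \ref{noise} hold, and consider one of the following cases:
\begin{enumerate}
\item[(a)] $\widehat{\bm\xi}$ is a column scheme with $b_N=o(N)$ and any $\eta_N\ge0$, and $V=\Vc$;
\item[(b)] $\widehat{\bm\xi}$ is a row--column scheme with $b_N=o(\eta_N^2N)$, and $V=\Vrc$;
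\item[(c)] $\widehat{\bm\xi}$ is any estimator, and $V=\Vf$.
\end{enumerate}
Then for every bounded measurable $K\subset\Theta$, nonzero $\bm\ell\in\R^5$ and $t>0$,
\begin{equation}\label{bound}
\limsup_{N\to\infty}\int_KP_\theta\big(|\bm\ell^\top\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)|<t\big)\,d\theta
\le\int_K\bigg\{2\Phi\bigg(\frac{t\rho}{\sqrt{V\bm\ell^\top\bm\Sigma_0\bm\ell}}\bigg)-1\bigg\}\,d\theta .
\end{equation}
In particular, if $\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)\xrightarrow{d}\mathcal N_5(0,\bm\Sigma(\theta))$ for $\theta$ in a measurable set, then $\bm\Sigma(\theta)-V\rho^{-2}\bm\Sigma_0$ is positive semidefinite for almost every $\theta$ in that set.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}
Case (c) is the asymptotic CRLB and is included for comparison. The next theorem shows that the constants in (a) and (b) are exact.

\begin{theorem}\label{upper}
Let Assumption \ref{noise} hold, let $b_N/\log N\to\infty$, and let $\eta_N\to0$, where $\eta_N=0$ is allowed. There are a column scheme, with $V=\Vc$, and a row--column scheme, with $V=\Vrc$, such that
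\begin{equation}\label{limit}
\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)\xrightarrow{d}\mathcal N_5(0,V\rho^{-2}\bm\Sigma_0)\quad\text{for almost every }\theta\in\Theta .
\end{equation}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}
For example, take $\eta_N=N^{-0.01}$. The best covariance of a row--column scheme is then $\Vrc\rho^{-2}\bm\Sigma_0$ for every budget from $\log^2N$ to $N^{0.97}$ bits.

\begin{proposition}\label{equal}
Under Assumption \ref{noise}, $\Vrc=\Vf$ if and only if $1/f(\lambda_1,\lambda_2)=g_1(\lambda_1)+g_2(\lambda_2)$ for some functions $g_1,g_2$. Also, $\Vrc=\Vls$ if and only if every row and every column of $X$ is white noise.
\end{proposition}
\begin{proof}See Appendix A.\end{proof}
Thus $\Vrc=\Vf$ exactly when the best predictor of $X(x)$ from all other sites uses only the row and the column of $x$. Our last theorem gives two ways around Theorem \ref{lower}.

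\begin{theorem}\label{escape}
Let Assumption \ref{noise} hold.
\begin{enumerate}
\item[(i)] Suppose that $\mu\in\R$ is known, $b_N/\log N\to\infty$ and $\eta_N\to0$. There is a column scheme whose errors for $(\alpha,\beta,\gamma,\delta)$, scaled as above, are asymptotically centred normal with covariance
\[
\Vf\,\rho^{-2}\,\mathrm{diag}(\bm\Sigma_1,\bm\Sigma_1),\qquad\bm\Sigma_1=\begin{bmatrix}384&-360\\-360&360\end{bmatrix},
\]
for almost every value of the unknown parameters. This is the CRLB for known $\mu$.
\item[(ii)] Suppose that $\mu$ is unknown, $\eta_N=0$ and $b_N\ge N^{0.98}$. There is a row--column scheme that satisfies \eqref{limit} with $V=\Vf$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}
With the full data, the bound for $\beta$ is $360\Vf/\rho^2$ whether or not $\mu$ is known. With short column summaries, not knowing $\mu$ raises it to $360\Vc/\rho^2$. Part (ii) shows that the hypothesis of Theorem \ref{lower}(b) cannot be weakened to $b_N=o(N)$ with exact data.

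\section{Numerical Comparison}\label{examples}
Let $|\tau|<1$ and $\kappa=(1+\tau^2)/(1-\tau^2)$. The bounds have closed forms in the following two models.

\emph{Diagonal moving average.} Let $X(m,n)=\epsilon(m,n)+\tau\epsilon(m-1,n-1)$. Its rows and columns are white, so $\Vls=\Vc=\Vrc=\sigma^2(1+\tau^2)$. On the other hand, $\Vf=\sigma^2(1-\tau^2)$.

\emph{Separable noise.} Let $f=\Vls\,g_1(\lambda_1)g_2(\lambda_2)$ with $\av{g_1}=\av{g_2}=1$, and put $\kappa_i=\av{1/g_i}$. For $w=1/g_1+1/g_2-1$ we have $fw=\Vls\{1-(g_1-1)(g_2-1)\}$, whose Fourier coefficients vanish at all nonzero lags on the axes. By Lemma \ref{dual} below, $w/\av w$ is optimal, and so
\[
\Vls/\Vc=\kappa_1,\qquad\Vls/\Vrc=\kappa_1+\kappa_2-1,\qquad\Vls/\Vf=\kappa_1\kappa_2 .
\]
The gains from the two directions multiply for the full data, but only add for $\Vrc$. An AR(1) factor with coefficient $\tau$ has $\kappa_i=\kappa$.

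\begin{table}[h]
\centering
\caption{Largest reduction of the asymptotic variance relative to the LSEs, for $\tau=0.9$}\label{tab}
\begin{tabular}{|l||c|c|c|}\hline
Noise&$\Vls/\Vc$&$\Vls/\Vrc$&$\Vls/\Vf$\\\hline
White&1&1&1\\\hline
Diagonal moving average&1&1&9.53\\\hline
AR(1)$\times$AR(1)&9.53&18.05&90.75\\\hline
\end{tabular}
\end{table}

Relative to the variances reported in \cite{SGKM}, the entries of Table \ref{tab} apply directly to $\beta$ and $\delta$. They are to be multiplied by $83/38$ for $\alpha$ and $\gamma$, and by $17/2$ for $\mu$. In both coloured models, $\Vrc/\Vf\to\infty$ as $\tau\to1$.

\section{Conclusion}\label{concl}
For square images in Gaussian noise with a known positive spectrum, short summaries of rows and columns can match the LSEs at almost every parameter, and often improve on them. The unknown product term limits the improvement to $\Vc$ for column schemes with $o(N)$ bits, and to $\Vrc$ for row--column schemes with $o(\eta_N^2N)$ bits. With exact data the second limit can be passed using $N^{0.98}$ bits. We have not determined whether it can be passed with exact data and a polylogarithmic number of bits.

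\section*{Appendix A}
Write $\|\cdot\|$ for the distance to the nearest integer and $|\cdot|$ for the Euclidean norm. Call $\theta$ \emph{generic} if
\begin{gather}
\inf_{d\ge1}d^2\|d\beta/\pi\|>0,\qquad\inf_{d\ge1}d^2\|d\delta/\pi\|>0,\label{G1}\\
(2\beta h+\mu k,\ \mu h+2\delta k)\notin2\pi\Z^2\quad\text{for all }(h,k)\in\Z^2\setminus\{0\}.\label{G2}
\end{gather}
For every fixed $\mu$, these hold for almost every $(\beta,\delta)$.

Put $S(u,v)=N^{-1}\sum_{m=1}^Ne^{i(um+vm^2)}$. We use Weyl's inequality in the following form (see \cite[Proposition 4.3]{GT}). There is an absolute $C_0\ge1$ such that, if $0<\varepsilon\le1/2$ and $|S(u,v)|\ge\varepsilon$, then some integer $d$ satisfies
\begin{equation}\label{weyl}
1\le d\le\varepsilon^{-C_0},\qquad\|du/2\pi\|\le\varepsilon^{-C_0}N^{-1},\qquad\|dv/2\pi\|\le\varepsilon^{-C_0}N^{-2}.
\end{equation}

\begin{lemma}\label{dual}
Let $\mathcal W$ be the $L^2$-closure of the weights with lags in $\mathcal L$. Then $\av{w^2f}$ has a unique minimiser $w^*\in\mathcal W$. It is the only $w\in\mathcal W$ for which the Fourier coefficients of $fw$ vanish on $\mathcal L\setminus\{0\}$, and $\av{fw^*}=V(\mathcal L)$. Moreover, there are weights $q$ with no lag in $\mathcal L\setminus\{0\}$ and with $\av{q^2/f}$ arbitrarily close to $1/V(\mathcal L)$.
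\end{lemma}
\begin{proof}
Since $f$ is continuous and positive, $\av{w^2f}^{1/2}$ is an equivalent Hilbert norm on $L^2$. Hence the closed affine space $\mathcal W$ has a unique element of least norm. It is characterised by $\av{fw^*\cos(j\cdot\lambda)}=0$ for $j\in\mathcal L\setminus\{0\}$, which is the stated condition because $fw^*$ is even. It follows that $\av{fw^*}=\av{f(w^*)^2}=V(\mathcal L)$. The function $q^*=fw^*/V(\mathcal L)$ therefore has mean one and satisfies $\av{(q^*)^2/f}=1/V(\mathcal L)$. Take for $q$ the square partial sums of its Fourier series.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{equal}.} For $\mathcal L=\Z^2$ the unique minimiser is $\Vf/f$. So $\Vrc=\Vf$ exactly when the Fourier coefficients of $1/f$ are supported on the axes. Likewise, $\Vrc=\Vls$ exactly when the minimiser for the axes is $w^*=1$. By Lemma \ref{dual}, this means that the autocovariances of $X$ vanish at all nonzero lags on the axes. \qed

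\medskip
For a continuous, real, even $g$, let $C_g$ be the convolution operator on $\ell^2(\Z^2)$ with multiplier $g$. For a complex polynomial $P$ in two variables and a weight $w$, define
\[
z_{P,w}(x)=\frac1N\sum_jw_j\,\mathrm{Re}\big\{P(x/N)e^{i\phi(x+j)}\big\}\quad(x\in Q_N),\qquad z_{P,w}=0\text{ elsewhere}.
\]
\begin{lemma}\label{flat}
For generic $\theta$, $\;z_{P,w}^\top C_g\,z_{P',w'}\to\frac12\av{ww'g}\,\mathrm{Re}\int_{[0,1]^2}P\overline{P'}$.
\end{lemma}
\begin{proof}
The vectors have bounded norm, and the norm of $C_g$ is $\sup|g|$. So we may assume that $g$ is a trigonometric polynomial. Expand the product. Boundary terms and bounded shifts of $x$ inside $P'(x/N)$ contribute $O(1/N)$. It therefore suffices to show, for each polynomial $p$ and lags $j,j'$, that
\[
\frac1{N^2}\sum_{x\in Q_N}p(x/N)e^{i\{\phi(x+j)-\phi(x+j')\}}\to1_{\{j=j'\}}\int p,\qquad
\frac1{N^2}\sum_{x\in Q_N}p(x/N)e^{i\{\phi(x+j)+\phi(x+j')\}}\to0 .
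\]
For $j=j'$ the first expression is a Riemann sum. For $j\ne j'$ its phase is linear in $x$, with a frequency that is nonzero modulo $2\pi$ by \eqref{shift} and \eqref{G2}. Summation by parts gives the limit zero. In the second expression the phase is, for each $n$, quadratic in $m$ with leading coefficient $2\beta$. As $\beta/\pi$ is irrational, \eqref{weyl} gives $\sup_u|S(u,2\beta)|\to0$. Summation by parts again completes the proof.
\end{proof}

The next lemma says that a short message is insensitive to most members of a well-spread family of shifts.
\begin{lemma}\label{chi}
Let $G\sim\mathcal N_N(0,I)$, and let $T$ be a map on $\R^N$ with at most $2^b$ values. Let $e_\zeta\in\R^N$ be indexed by a probability space with measure $d\zeta$. Suppose that
\[
(b+1)|e_\zeta|^2\le1\ \text{ for all }\zeta,\qquad\int(e_\zeta^\top z)^2d\zeta\le\Lambda|z|^2\ \text{ for all }z\in\R^N .
\]
If $P$ and $P_\zeta$ are the laws of $T(G)$ and $T(G+e_\zeta)$, then $\int\chi^2(P_\zeta,P)\,d\zeta\le8(b+1)\Lambda$.
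\end{lemma}
\begin{proof}
Put $L(e)=\exp(e^\top G-|e|^2/2)$. For real $g$ with $\int g^2d\zeta=1$, put $Y_g=\int g(\zeta)\{L(e_\zeta)-1\}d\zeta$.

Nelson's theorem \cite{Nel} states that the Ornstein--Uhlenbeck operator with correlation $(b+1)^{-1/2}$ is a contraction from $L^2$ to $L^{b+2}$ of Gaussian measure. This operator maps $L(\sqrt{b+1}\,e)$ to $L(e)$. Also $E\,L(e)L(e')=\exp(e^\top e')$. Writing $\Gamma(\zeta,\zeta')=(b+1)e_\zeta^\top e_{\zeta'}$, we obtain
\[
\big(E|Y_g|^{b+2}\big)^{2/(b+2)}\le\iint g(\zeta)g(\zeta')\big(e^{\Gamma(\zeta,\zeta')}-1\big)\,d\zeta\,d\zeta' .
\]
Since $|\Gamma|\le1$, we have $|e^\Gamma-1-\Gamma|\le\Gamma^2$. The linear term contributes $(b+1)|\int g(\zeta)e_\zeta d\zeta|^2\le(b+1)\Lambda$. Using $2|g(\zeta)g(\zeta')|\le g(\zeta)^2+g(\zeta')^2$, the remainder is at most
\[
\sup_\zeta\int\Gamma(\zeta,\zeta')^2d\zeta'\le(b+1)^2\Lambda\sup_\zeta|e_\zeta|^2\le(b+1)\Lambda .
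\]

Let $A$ be a level set of $T$ with Gaussian measure $p_A>0$, and put $u_A(\zeta)=E[L(e_\zeta)-1\mid G\in A]$. By duality and H\"older's inequality,
\[
\int u_A^2\,d\zeta=\sup_g\big(E[Y_g\mid G\in A]\big)^2\le2(b+1)\Lambda\,p_A^{-2/(b+2)} .
\]
Now $\chi^2(P_\zeta,P)=\sum_Ap_Au_A(\zeta)^2$, and concavity gives $\sum_Ap_A^{1-2/(b+2)}\le2^{2b/(b+2)}\le4$.
\end{proof}

Fix a real polynomial $p$ and a weight $q$. We define the \emph{echo}, a faint combination of shifted copies of the chirp, by
\begin{equation}\label{echo}
e_\theta(x)=\frac\rho N\,p(x/N)\sum_{j\ne0}q_j\sin\phi(x+j),\qquad x\in Q_N .
\end{equation}
Put $C=\rho\sup_{[0,1]^2}|p|\sum_{j\ne0}|q_j|$. Write $\TV$ for total variation distance.

\begin{lemma}\label{blind}
Suppose that every nonzero lag $(h,k)$ of $q$ has $k\ne0$, that $\eta>0$, and that $(b+1)C^2\le\eta^2N$. Let $Z$ be a fixed array and $G$ a standard Gaussian white noise. Let $\Pi_\theta$ and $\Pi'_\theta$ be the joint laws of $b$-bit messages computed from the columns of $s_\theta+Z+\eta G$ and of $s_\theta+e_\theta+Z+\eta G$ respectively. For fixed $\rho$, the average of $\TV(\Pi_\theta,\Pi'_\theta)^2$ over $(\psi,\bm\xi)\in(\R/2\pi\Z)^6$ is at most $8(b+1)C^2/(\eta^2N)$. The same holds for rows if every nonzero lag has $h\ne0$.
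\end{lemma}
\begin{proof}
Both laws are products over the columns. The squared Hellinger distance bounds $\TV^2$, is subadditive over products, and is at most $\chi^2$. Hence $\TV^2\le\sum_n\chi_n^2$, where $\chi_n^2$ compares the two laws of the $n$th message.

Fix a column $n_0$. Replace $\phi(m,n)$ by
\[
\phi(m,n)+\zeta\,m(n-n_0),\qquad\zeta\text{ uniform on }[0,2\pi).
\]
This changes $(\alpha,\mu)$ to $(\alpha-n_0\zeta,\mu+\zeta)$. It preserves the uniform measure on the torus, and it leaves column $n_0$ of the signal unchanged. Column $n_0$ of the echo, divided by $\eta$, becomes
\[
e_\zeta(m)=\frac{\rho}{\eta N}\,p(m/N,n_0/N)\sum_{j\ne0}q_j\sin\{\phi(m+h,n_0+k)+\zeta k(m+h)\}.
\]
Clearly $|e_\zeta|^2\le C^2/(\eta^2N)$. For each lag, the functions $\zeta\mapsto e^{i\zeta k(m+h)}$, $1\le m\le N$, are orthonormal because $k\ne0$. Parseval's identity and the triangle inequality give $\int(e_\zeta^\top z)^2d\zeta\le C^2|z|^2/(\eta N)^2$.

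By Lemma \ref{chi}, the average of $\chi_{n_0}^2$ over $\zeta$ is at most $8(b+1)C^2/(\eta N)^2$. The same bound then holds for its average over the torus. Sum over $n_0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}.} Let $\mathcal L$ be the set of lags that defines $V$, and take $q$ from Lemma \ref{dual}. Put $\bar{\bm\ell}=(0,\bm\ell^\top)^\top$. Let $p$ be the quadratic polynomial with coefficient vector $2t\bm H^{-1}\bar{\bm\ell}/(\bar{\bm\ell}^\top\bm H^{-1}\bar{\bm\ell})$. Let $\theta'=\theta+\Delta_N$ be the parameter with amplitude $\rho$ and phase $\phi(x)+p(x/N)/N$. The vector $\Delta_N$ does not depend on $\theta$ and tends to zero, and
\begin{equation}\label{pnorm}
\bm\ell^\top\bm D^{-1}(\bm\xi'-\bm\xi)=2t,\qquad\int_{[0,1]^2}p^2=\frac{8t^2}{\bm\ell^\top\bm\Sigma_0\bm\ell}.
\end{equation}
Let $M(s)$ be the joint law of all the messages when the signal is $s$. In case (c), the message is the whole data. We compare $M(s_\theta)$ with $M(s_{\theta'})$ by way of $M(s_\theta+e_\theta)$.

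\emph{The echo is invisible.} We claim that
\begin{equation}\label{invisible}
\int_K\TV\big(M(s_\theta),M(s_\theta+e_\theta)\big)\,d\theta\to0 .
\end{equation}
On $K$ the amplitude is bounded, and Lebesgue measure in $(\psi,\bm\xi)$ is at most a constant times the uniform measure on the torus. So bounds from Lemma \ref{blind} suffice.

In case (a), every nonzero lag of $q$ has $k\ne0$. The noise $X+\eta_NG^c$ has the law of $Z+\eta G$, where $\eta^2=\min f$ and $Z$ is an independent Gaussian field. Condition on $Z$, apply the lemma, and use the convexity of $\TV$. The integral is $O(\sqrt{b_N/N})$.

In case (b), every nonzero lag of $q$ has $h\ne0$ and $k\ne0$. First add the echo to $y^c$ only. Given $(X,G^r)$, the row messages are fixed, and the lemma applies to the columns with $Z=X$ and $\eta=\eta_N$. Next add the echo to $y^r$ as well. Given $(X,G^c)$, the column messages are fixed, and the lemma applies to the rows. By the triangle inequality, the integral is $O(\sqrt{b_N/(\eta_N^2N)})$.

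In case (c), $q=1$ and $e_\theta=0$. This proves \eqref{invisible}.

\emph{The remaining difference.} By Taylor's formula and \eqref{echo}, $s_{\theta'}-s_\theta-e_\theta$ equals $z_{i\rho p,q}$ plus a vector of norm $O(1/N)$. Let $\bm C_N$ be the covariance matrix of $X$ on $Q_N$. For $z$ supported on $Q_N$,
\[
z^\top\bm C_N^{-1}z=\sup_{\mathrm{supp}\,u\subset Q_N}(2u^\top z-u^\top C_fu)\le z^\top C_{1/f}z .
\]
Let $d_N$ be the Mahalanobis distance between $s_{\theta'}$ and $s_\theta+e_\theta$. For generic $\theta$, Lemma \ref{flat} and \eqref{pnorm} give
\[
\limsup_{N\to\infty}d_N^2\le\frac{4t^2\rho^2\av{q^2/f}}{\bm\ell^\top\bm\Sigma_0\bm\ell}.
\]
The two Gaussian laws of the data are at total variation distance $2\Phi(d_N/2)-1$, and passing to messages cannot increase it. Combine this with \eqref{invisible} and the reverse Fatou lemma, and then let $\av{q^2/f}\to1/V$. We find that
\begin{equation}\label{tvbound}
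\limsup_{N\to\infty}\int_K\TV\big(M(s_\theta),M(s_{\theta'})\big)\,d\theta\le\text{the right side of \eqref{bound}}.
\end{equation}

\emph{From testing to estimation.} Put $g_N(\theta)=P_\theta(\bm\ell^\top\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)<-t)$, which makes sense for all real phase coefficients. By \eqref{pnorm}, the events $\{\bm\ell^\top\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)<t\}$ and $\{\bm\ell^\top\bm D^{-1}(\widehat{\bm\xi}-\bm\xi')<-t\}$ coincide. Therefore
\[
P_\theta\big(|\bm\ell^\top\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)|<t\big)\le g_N(\theta+\Delta_N)-g_N(\theta)+\TV\big(M(s_\theta),M(s_{\theta'})\big).
\]
The integral over $K$ of $g_N(\theta+\Delta_N)-g_N(\theta)$ is at most the measure of $(K+\Delta_N)\setminus K$, which tends to zero. With \eqref{tvbound}, this proves \eqref{bound}.

For the last assertion, apply \eqref{bound} with $t=1$ to every bounded measurable subset of the given set, and use bounded convergence. This gives $\bm\ell^\top\bm\Sigma(\theta)\bm\ell\ge V\rho^{-2}\bm\ell^\top\bm\Sigma_0\bm\ell$ almost everywhere, simultaneously for all rational $\bm\ell$. \qed

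\section*{Appendix B}
We first need a crude bound that holds for all the 1D fits at once. Put $c_0=1/(12C_0)$, with $C_0$ as in \eqref{weyl}.

\begin{lemma}\label{fits}
Fix $\rho>0$ and $\beta\in(0,\pi/2)$ satisfying \eqref{G1}. Suppose that $Y(m)=\rho\cos(\psi_1+\omega m+\beta m^2)+E(m)$, where
\begin{equation}\label{small}
\sup_{u,v}\Big|\frac1N\sum_{m=1}^NE(m)e^{-i(um+vm^2)}\Big|\le N^{-1/3}.
\end{equation}
Let $(\widehat\omega,\widehat\beta)$ maximise the modulus of $F(u,v)=\frac2N\sum_mY(m)e^{-i(um+vm^2)}$ over $[0,2\pi)\times[0,\pi/2]$. Then, uniformly in $\psi_1$ and $\omega$,
\[
\|(\widehat\omega-\omega)/2\pi\|=O(N^{-1-c_0}),\quad\widehat\beta-\beta=O(N^{-2-c_0}),\quad F(\widehat\omega,\widehat\beta)=\rho e^{i\psi_1}+O(N^{-c_0}).
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=N^{-3c_0}$, so that $\varepsilon^{-C_0}=N^{1/4}$. We have
\[
F(u,v)=\rho e^{i\psi_1}S_1+\rho e^{-i\psi_1}S_2+O(\varepsilon),\quad S_1=S(\omega-u,\beta-v),\quad S_2=S(-\omega-u,-\beta-v).
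\]
If $|S_1|$ and $|S_2|$ were both at least $\varepsilon$, then \eqref{weyl} would give $d_1,d_2\le N^{1/4}$ with $\|d_1d_2\beta/\pi\|\le2N^{-3/2}$. This contradicts \eqref{G1} for large $N$. Hence $\min(|S_1|,|S_2|)<\varepsilon$ everywhere. Comparison with the true point shows that, at the maximiser, one of $|S_1|,|S_2|$ is $1-O(\varepsilon)$.

We claim that $|S(u,v)|\ge1-O(\varepsilon)$ forces $(u,v)$ to be within $(O(\varepsilon^{1/3}/N),O(\varepsilon^{1/3}/N^2))$ of $(0,0)$ or of $(\pi,\pi)$, modulo $2\pi$. Apply \eqref{weyl} with threshold $1/2$ to write
\[
u=u_0+u'/N,\qquad v=v_0+v'/N^2,\qquad u_0,v_0\in(2\pi/d)\Z,
\]
with $d,u',v'$ bounded. Put $\chi(m)=e^{i(u_0m+v_0m^2)}$ and $g(s)=e^{i(a_0+u's+v's^2)}$, where $a_0=-\arg S(u,v)$. The mean over $m\le N$ of $|\chi(m)g(m/N)-1|^2$ equals $2-2|S(u,v)|=O(\varepsilon)$. Since $g$ has a bounded derivative, the mean of $|\chi(m+1)-\chi(m)|^2$ tends to zero. But $\chi$ has period $d$ and its values are $d$th roots of unity. So $\chi\equiv1$ for large $N$, which means that $(u_0,v_0)$ is $(0,0)$ or $(\pi,\pi)$ modulo $2\pi$. The mean square bound and the bounded derivative now give $\sup_{[0,1]}|g-1|=O(\varepsilon^{1/3})$. Hence $u',v'=O(\varepsilon^{1/3})$, as claimed.

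As $\beta+\widehat\beta$ stays away from $\pi\Z$, the claim excludes $S_2$. It therefore applies to $S_1$, where $(\pi,\pi)$ is excluded by $|\beta-\widehat\beta|\le\pi/2$. This gives the first two bounds. The third follows from $S_1=1+O(N^{-c_0})$ and $|S_2|<\varepsilon$.
\end{proof}

\begin{proposition}\label{fixed}
Let Assumption \ref{noise} hold and let $\eta_N\to0$. Fix a weight $w$ with splittings as in Section \ref{scheme}, and an integer $R\ge20/c_0$. For generic $\theta\in\Theta$, the weighted scheme satisfies
\[
\bm D^{-1}(\widehat{\bm\xi}-\bm\xi)\xrightarrow{d}\mathcal N_5(0,\av{w^2f}\rho^{-2}\bm\Sigma_0).
\]
\end{proposition}
\begin{proof}
Let $\vartheta^0$ be the true scaled parameter, and write $\bm J=\bm J(\rho)$.

With probability tending to one, all entries of $y^c$ and $y^r$ are at most $N$ in modulus, and the noise in each of their rows and columns satisfies \eqref{small} with half the stated bound. Indeed, each sum in \eqref{small} has Gaussian real and imaginary parts of variance $O(1/N)$, so a union bound over a grid of mesh $N^{-4}$ applies. We work on this event, where no clipping occurs.

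\emph{The pilot.} Column $n$ has frequency $\omega_n=\alpha+n\mu$. Let $\widetilde\mu$ be the mean of the $N-1$ differences $\widehat\omega_{n+1}-\widehat\omega_n$, each reduced to $[0,2\pi)$. Since $\mu\in(0,2\pi)$, the errors telescope, and Lemma \ref{fits} gives $\widetilde\mu-\mu=O(N^{-2-c_0})$. Put $\widetilde\alpha=\widehat\omega_1-\widetilde\mu$ and $\widetilde\beta=\widehat\beta_1$.

The column messages contain the rounded first row of $y^c$. Fitting it as in Step 1 estimates $\gamma+\mu$ and $\delta$, and so gives $\widetilde\gamma$ and $\widetilde\delta$. The transmitted value of $F_1$ estimates $\rho e^{i(\psi+\gamma+\delta)}$, and so gives $\widetilde\rho$ and $\widetilde\psi$. Reduce all angles to $[0,2\pi)$. As $\Theta$ is open, Lemma \ref{fits} gives $|\widetilde\vartheta-\vartheta^0|=O(N^{-c_0})$.

\emph{Reconstruction of $\Psi$.} Let $\mathcal B$ be the ball of radius $N^{-c_0/2}$ about $\vartheta^0$, and consider $\vartheta\in\mathcal B$. In this step, the parameters refer to $\vartheta$. The part of \eqref{Psi} that does not involve the data can be computed exactly. The rest is $N^{-2}$ times a linear combination, with known bounded coefficients, of the real and imaginary parts of
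\begin{equation}\label{Z}
\sum_{x\in Q_N}(m/N)^{d_1}(n/N)^{d_2}\,y_j(x)\,e^{i\phi(x+j)},\qquad d_1+d_2\le2 .
\end{equation}
Insert \eqref{shift} and \eqref{split}. The first sum of \eqref{split} produces a combination over $n$ and $l$, with known coefficients of size $O(N^2)$, of
\[
\sum_mU_l(m,n)(m/N)^{d_1}y^c(m,n)\,e^{i\{(\omega_n+2h\beta)m+\beta m^2\}} .
\]
This exponential is the one in \eqref{moments} multiplied by $e^{i\Delta(m)}$, where
\[
\Delta(m)=\{\omega_n-\widehat\omega_n+2h(\beta-\widehat\beta_n)\}m+(\beta-\widehat\beta_n)m^2
\]
and $\omega_n-\widehat\omega_n$ is reduced to $[-\pi,\pi)$. Given $\vartheta$ and the messages, $\Delta$ is a known quadratic in $m/N$. By Lemma \ref{fits}, its coefficients are $O(N^{-c_0/2})$.

Replacing $e^{i\Delta}$ by $\sum_{d\le R}(i\Delta)^d/d!$ gives a known combination of the numbers \eqref{moments}. The second sum of \eqref{split} is obtained from the row messages in the same way. This defines $\widetilde\Psi$. Truncation and rounding change \eqref{Z} by $O(N^{9-c_0R/2})=O(N^{-1})$, so
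\begin{equation}\label{approx}
\sup_{\mathcal B}|\widetilde\Psi-\Psi|=O(N^{-3}).
\end{equation}

\emph{The limit law.} We have $\nabla s_\vartheta(x)=\mathrm{Re}\{\bm P(x/N)e^{i\phi(x)}\}$, where
\[
\bm P(u,v)=(1,i\rho,i\rho u,i\rho u^2,i\rho v,i\rho v^2,i\rho uv)^\top,\qquad\tfrac12\,\mathrm{Re}\int\bm P\bm P^*=\bm J .
\]
The vector $N\Psi(\vartheta^0)$ is centred Gaussian, and the perturbations contribute $O_p(\eta_N)$ to it. Lemma \ref{flat} with $g=f$ and $w'=w$ gives
\begin{equation}\label{clt}
N\Psi(\vartheta^0)\xrightarrow{d}\mathcal N_7(0,\av{w^2f}\bm J).
\end{equation}
The Jacobian of $\Psi$ at $\vartheta^0$ is $-N^{-2}\sum_jw_j\sum_x\nabla s(x+j)\nabla s(x)^\top$ plus a centred term of variance $O(N^{-2})$. By Lemma \ref{flat} with $g=w'=1$, it tends to $-\bm J$ in probability. The second derivatives of $\Psi$ on $\mathcal B$ are bounded by a constant times $N^{-2}\sum_x(1+|y^c(x)|+|y^r(x)|)=O_p(1)$. Hence, uniformly on $\mathcal B$,
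\[
\Psi(\vartheta)=\Psi(\vartheta^0)-\bm J(\vartheta-\vartheta^0)+o_p(1)|\vartheta-\vartheta^0| .
\]
Put $\vartheta^*=\vartheta^0+\bm J^{-1}\Psi(\vartheta^0)$, so that $\vartheta^*-\vartheta^0=O_p(1/N)$. By \eqref{approx} and the consistency of $\widetilde\rho$, there is $\varepsilon_N=o_p(1)$ such that
\[
|\vartheta+\bm J(\widetilde\rho)^{-1}\widetilde\Psi(\vartheta)-\vartheta^*|\le\varepsilon_N\big(|\vartheta-\vartheta^*|+N^{-1}\big)\quad\text{for all }\vartheta\in\mathcal B .
\]
So the iterates of Step 3 stay in $\mathcal B$ with probability tending to one, and the last one equals $\vartheta^*+o_p(1/N)$. By \eqref{clt}, $N(\widehat\vartheta-\vartheta^0)\xrightarrow{d}\mathcal N_7(0,\av{w^2f}\bm J^{-1})$. The last five coordinates give the result.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.} Choose weights $w^{(L)}$ with $\av{(w^{(L)})^2f}\to V$. Take their lags in $\Z\times\{0\}$ for the column scheme, and on the two axes for the row--column scheme. These lags have splittings of length one that use a single sum, and in the first case no row message is needed. So the $L$th scheme uses $O_L(\log N)$ bits, and Proposition \ref{fixed} applies to it.

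Let $d_{L,N}(\theta)$ be the bounded Lipschitz distance between the law of its scaled error and the limit law. Let $\nu$ be a probability measure equivalent to Lebesgue measure on $\Theta$. Since $d_{L,N}\to0$ almost everywhere, there are $N_1<N_2<\cdots$ such that the $L$th scheme respects the budget for $N\ge N_L$ and
\[
\nu\Big\{\theta:\sup_{N\ge N_L}d_{L,N}(\theta)>1/L\Big\}\le2^{-L}.
\]
Use the $L$th scheme for $N_L\le N<N_{L+1}$. The Borel--Cantelli lemma gives \eqref{limit}. \qed

\section*{Appendix C}
Finding a splitting is a linear form of the shift problem for simultaneous messages \cite{PRS,Amb}. The next lemma applies the degree-halving device of Babai, G\'al, Kimmel and Lokam \cite{BGKL} digit by digit. It serves only as a tool, and its exponent is not optimised.

\begin{lemma}\label{digits}
Every fixed lag has a splitting of length $O(N^{0.972})$ that is valid for all real $\mu$.
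\end{lemma}
\begin{proof}
We may assume $hk\neq0$. Put $z=e^{i\mu}$, $m'=km+|k|N$ and $n'=hn+|h|N$. It suffices to split $z^{m'+n'}$. Choose $T$ with $0\le m',n'<31^T=O(N)$. For $0\le a<T$, let $m_a,n_a\in\{0,\ldots,30\}$ be the base $31$ digits of $m',n'$, and put $z_a=z^{31^a}$.

Attach to $(m,n)$ a \emph{label} $(s,g_0,\ldots,g_{T-1})$ as follows. If at most $T/2$ of the sums $m_a+n_a$ are odd, put $s=1$ and $g_a=2\lfloor(m_a+n_a)/2\rfloor$. Otherwise put $s=-1$ and $g_a=2\lfloor(m_a+n_a)/2\rfloor+1$. In both cases the numbers $v_a=s(m_a+n_a-g_a)$ lie in $\{0,1\}$, and at most $T/2$ of them equal one. Since $z_a^{m_a+n_a}=z_a^{g_a}\{1+(z_a^s-1)v_a\}$, we get
\[
z^{m'+n'}=\Big(\prod_az_a^{g_a}\Big)\sum_{|I|\le T/2}\ \prod_{a\in I}s(z_a^s-1)(m_a+n_a-g_a),
\]
where $I$ ranges over subsets of $\{0,\ldots,T-1\}$.

For a fixed label and fixed $z$, the right side is a multilinear polynomial in the digits, of degree at most $T/2$. Each monomial has degree at most $T/4$ in the digits of $m'$ or in those of $n'$. Grouping the monomials accordingly, we write the polynomial as
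\[
\sum_{|I|\le T/4}A_{\mathrm{label},I}(n,\mu)\prod_{a\in I}m_a+\sum_{|I|\le T/4}B_{\mathrm{label},I}(m,\mu)\prod_{a\in I}n_a .
\]
All factors are bounded by $\{1+2(30+30+61)\}^T=243^T=O(N^2)$.

For fixed $n$, each $\lfloor(m_a+n_a)/2\rfloor$ takes at most $16$ values. So at most $2\cdot16^T$ labels occur in column $n$. List them. For a position $l$ in this list and $|I|\le T/4$, put
\[
U_{l,I}(m,n)=1\{(m,n)\text{ has the }l\text{th label of column }n\}\prod_{a\in I}m_a ,
\]
and pair it with the coefficient $A$ of that label. Define $W_{l,I}$ from the rows in the same way. Neither array depends on $\mu$, so this is a splitting.

By the entropy bound for binomial sums, there are at most $(4\cdot3^{-3/4})^T$ sets $I$ with $|I|\le T/4$. The length is therefore at most $2(64\cdot3^{-3/4})^T$. Finally, $64\cdot3^{-3/4}<28.1<31^{0.972}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{escape}.} (i) If $\mu$ is known, every lag has a splitting of length one that uses only the columns: take $A_1=1$ and $U_1=e^{i\mu(km+hn)}$. Use the true $\mu$ in the pilot, and delete the last coordinate of $\vartheta$, $\Psi$ and $\bm P$. The proof of Proposition \ref{fixed} is unchanged, with $\bm H$ now the Gram matrix of $(1,u,u^2,v,v^2)$. The relevant block of $2\bm H^{-1}$ is $\mathrm{diag}(\bm\Sigma_1,\bm\Sigma_1)$. For the given $\mu$, almost every $(\beta,\delta)$ is generic. The diagonal argument of Theorem \ref{upper}, with weights for which $\av{w^2f}\to\Vf$, gives the stated limit. The proof of Theorem \ref{lower}(c), with the same coordinate deleted, shows that this limit is the full-data bound.

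(ii) By Lemma \ref{digits}, the scheme for any fixed weight uses $O(N^{0.972}\log N)$ bits, which is below $N^{0.98}$ for large $N$. Proposition \ref{fixed} applies because $\eta_N=0$. The same diagonal argument gives \eqref{limit} with $V=\Vf$. \qed

\end{document}
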